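\documentclass[leqno,11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[1]{\langle #1\rangle}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ran}{Ran}

\title{What an $\LL^\infty$ Control Problem Retains of Its L\'evy Noise:\\ Supports for the Relaxed Value, Null Sets for the Standard One}
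\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We answer two questions on the minimization of a discounted essential supremum, taken over time and randomness. The systems have bounded Lipschitz data and compact control sets, and are driven by an arbitrary finite-dimensional L\'evy process. First, the relaxed value (the limit of the $\LL^q$ values) under a noise $Z$ is at most the one under $Z'$, for every system, if and only if the support of $(Z,[Z])$ is contained in that of $(Z',[Z'])$. We make this condition explicit on the L\'evy triplets. Second, if $Z$ is not deterministic, the same comparison holds for the standard, unrelaxed values if and only if the law of $Z$ is absolutely continuous with respect to that of $Z'$ on every finite horizon. We also identify the relaxed value as the smallest supersolution of an explicit Hamilton-Jacobi inequality. The two values agree when the relaxed one is uniformly continuous and the post-jump maps are uniformly Lipschitz.
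\end{abstract}

\section{Introduction}

Insurers of cyber-risks work with short loss histories, to which very different models can be fitted. A worst-case criterion is attractive in this situation, since one expects it to need little calibration. Goreac, Li and Wang \cite{GLW} use such a criterion for a reputation index. They minimize the essential supremum, in both time and scenario, of a discounted cost along dynamics with compound Poisson jumps. Their assumptions and their dual formula involve the intensity of the attacks and the law of the claims. One is led to ask which features of the noise such a problem really depends on, and when a bound computed under one model remains achievable under another.

\medskip
\noindent\textbf{Mathematical Context.} The approximation of $\LL^\infty$ costs by $\LL^q$ norms is due to Barron and Ishii \cite{BI}. For controlled diffusions, essential suprema over scenarios represent geometric flows \cite{BCQ,ST}. Target problems with finitely active jumps are treated in \cite{Bouchard,Moreau}. Without control, the question is one about supports, studied in \cite{SV} for diffusions and in \cite{Simon00,Kulik} for jump equations. In finance, \cite{EJ} shows that the range of option prices is the same for a large class of pure jump L\'evy models.

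We consider an arbitrary $\R^d$-valued L\'evy process $Z$, with jump measure $N$, and the dynamics
\begin{equation}\label{SDE}
dX_t=f(X_t,u_t)\,dt+\sigma(X_{t-},u_t)\,dZ_t+\int g(X_{t-},u_t,y)\,N(dt,dy),\qquad X_0=x .
\end{equation}
With all norms taken under $\PP\otimes e^{-t}dt$, the \emph{relaxed} and the \emph{standard} values are
\begin{equation}\label{values}
V_Z(x):=\lim_{q\to\infty}\inf_u\big\|e^{-ht}L(X_t^{x,u})\big\|_{\LL^q},\qquad
W_Z(x):=\inf_u\big\|e^{-ht}L(X_t^{x,u})\big\|_{\LL^\infty}.
\end{equation}
The limit is non-decreasing, and $V_Z\le W_Z$. In the setting of \cite{GLW}, $V_Z$ is the value of the problem over occupation measures \cite[Proposition 10]{GLW}, which is introduced there as a substitute for $W_Z$.

The set of possible paths of $Z$ does not determine these values. Brownian motions with different non-degenerate covariances have the same support, yet they give different speeds to the flows of \cite{BCQ,ST}. A controller reacts at arbitrarily small scales. It might therefore exploit any almost sure property of the paths, such as the frequency of their small jumps.

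\subsection{Main Research Objectives and Structure of the Paper}

\textbf{Theoretical Objectives}

\medskip\noindent
We determine exactly which properties can be exploited. The data satisfy Assumption \ref{Ass}. No moment, activity or ellipticity condition is placed on the L\'evy processes. The contributions are as follows.
\begin{enumerate}
\item One has $V_Z\le V_{Z'}$ for every system if and only if $\Supp(Z,[Z])\subset\Supp(Z',[Z'])$, and this can be read on the triplets (Theorem \ref{ThV}). Relaxed problems thus see the possible paths together with their quadratic variation, and nothing else.
\item For non-deterministic $Z$, one has $W_Z\le W_{Z'}$ for every system if and only if the law of $Z$ is locally absolutely continuous with respect to that of $Z'$ (Theorem \ref{ThW}). Standard problems thus see every null set.
\item $V_Z$ is the smallest supersolution of an explicit Hamilton-Jacobi inequality (Theorem \ref{ThHJ}). Unlike \cite[Section 5]{GLW}, this needs neither $1$-Lipschitz post-jump maps nor a large discount.
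\item If $V_Z$ is uniformly continuous and the post-jump maps are uniformly Lipschitz, then $W_Z=V_Z$ (Theorem \ref{ThGap}).
\end{enumerate}
The first two are the main results, and we know of no earlier comparison theorem of this kind. Several ingredients do have predecessors.
\begin{enumerate}
\item Proposition \ref{PropZero} is a viability criterion. It extends that of Bardi and Jensen \cite{BJ} for controlled diffusions and is a controlled counterpart of the invariance conditions of Abi Jaber \cite{AJ}; see also \cite{PZ,Goreac}. Its proof uses Krylov's shaking of coefficients \cite{Krylov}, as does \cite{GLW}. For diffusions, the description of an $\LL^\infty$ value as a smallest supersolution goes back to \cite{BCQ}.
\item Lemma \ref{LemSupp} puts in dual form known descriptions of the support of a L\'evy process \cite{Simon01,Kulik}. The drift functional used there also appears in the no-arbitrage conditions of \cite{Kardaras}.
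\item The random weights in Lemma \ref{LemDetect} are a device from almost sure embedding theorems; see \cite{BGS}.
\end{enumerate}

\noindent\textbf{Model Objectives}

\medskip\noindent
We wish to say what an insurer has to estimate. In the compound Poisson model the intensity is irrelevant. The claim law enters the relaxed problem through its support, and the standard problem through its null sets. We also find all L\'evy noises that a compound Poisson process with drift can replace in every relaxed problem.

\medskip
\noindent\textbf{Structure of the paper}

\medskip\noindent
Section \ref{Sec2} sets up the dynamics and proves the viability criterion. Section \ref{Sec3} treats the relaxed value and Section \ref{Sec4} the standard one. Section \ref{Sec5} draws consequences for concrete models. The routine estimates are left to the Appendix.

\subsection{Notations}
\begin{itemize}
\item The triplet of $Z$, for the truncation $y\mathbf 1_{|y|\le1}$, is $(a,Q,\nu)$. The set of possible jumps is $S:=\Supp\nu\setminus\{0\}$. Objects attached to $Z'$ carry a prime.
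\item $[Z]$ is the quadratic variation, with values in the space $\mathbb S^d$ of symmetric matrices. The support of a process is the support of its law on the space of c\`adl\`ag paths on $\R_+$, with Skorokhod's $J_1$ topology.
\item $d_K$ is the distance to a set $K$, and $[\cdot]_1$ denotes a Lipschitz constant. The space $C_b^2$ consists of the $C^2$ functions that are bounded together with their first two derivatives.
\end{itemize}

\section{Control Problems With L\'evy Dynamics}\label{Sec2}

\subsection{Generic Dynamics}

Controls are $U$-valued processes, predictable for the augmented natural filtration of $Z$. A \emph{system} is a collection $(m,U,f,\sigma,g,L,h)$ with the following properties.

\begin{ass}\label{Ass}
\begin{enumerate}
\item The state space is $\R^m$, the set $U$ is a compact metric space, and $h>0$.
\item The maps $f:\R^m\times U\to\R^m$ and $\sigma:\R^m\times U\to\R^{m\times d}$ are bounded, continuous, and Lipschitz in $x$ uniformly in $u$.
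\item The map $g:\R^m\times U\times\R^d\to\R^m$ is continuous. For each $R$ there is $C_R$ such that $|g(x,u,y)|+[g(\cdot,u,y)]_1\le C_R|y|^3$ for all $x$, $u$ and $|y|\le R$.
\item The cost $L$ is bounded and Lipschitz, and $\inf L>0$.
\end{enumerate}
\end{ass}

These conditions do not involve the noise, so one system can be driven by every $\R^d$-valued L\'evy process. Equation \eqref{SDE} has a unique solution $X^{x,u}$. A jump $y$ of $Z$ moves the state to
\[
G(x,u,y):=x+\sigma(x,u)y+g(x,u,y).
\]

\begin{remark}\label{RemSource}
The cubic bound says that small jumps act through $\sigma$, up to third order. It does not restrict the growth of $g$ in $y$. The dynamics of \cite{GLW} are obtained with $\sigma=0$, provided that their Lipschitz constants are locally bounded in the claim size. One takes for $Z$ the compound Poisson process with jumps $(1,C_k)$, where the $C_k$ are the claims, and cuts $g$ off near $y=0$.
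\end{remark}

For $\phi\in C_b^2$, the generator
\begin{align*}
\cL^u\phi(x):={}&\scal{f+\sigma a,\nabla\phi(x)}+\tfrac12\tr\big(\sigma Q\sigma^\top D^2\phi(x)\big)\\
&+\int\big[\phi(G(x,u,y))-\phi(x)-\scal{\nabla\phi(x),\sigma y}\mathbf 1_{|y|\le1}\big]\nu(dy)
\end{align*}
is continuous in $(x,u)$ and bounded by a constant times $\|\phi\|_{C_b^2}$. Here $f$ and $\sigma$ are evaluated at $(x,u)$.

\subsection{Some Basic Estimates}

To a bounded Lipschitz function $\ell\ge0$ we associate
\begin{equation}\label{w}
w(x):=\inf_u\E\int_0^\infty e^{-t}\ell(X^{x,u}_t)\,dt .
\end{equation}
The \emph{$\eps$-shaken} system has controls $(u,\theta)$ with $|\theta|\le\eps$, and its coefficients $f,\sigma,g$ are evaluated at $x+\theta$. It satisfies Assumption \ref{Ass} as well.

\begin{proposition}\label{PropBasic}
\begin{enumerate}
\item The quantity $\sup_{x,u}\PP(\sup_{s\le t}|X^{x,u}_s-x|>R)$ tends to $0$ as $R\to\infty$ for fixed $t$, and as $t\to0$ for fixed $R>0$.
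\item Let $x_n\to x$, $\tilde x_n\to x$ and $\eps_n\to0$. Suppose that the distance between the controls $u^n$ and $\tilde u^n$ tends to $0$ in measure on $\Omega\times[0,T]$. If $\tilde X^n$ is an $\eps_n$-shaken trajectory from $\tilde x_n$ with control $(\tilde u^n,\theta^n)$, then $\sup_{t\le T}|X^{x_n,u^n}_t-\tilde X^n_t|\to0$ in probability.
\item The function $w$ is continuous. For every control and every $t$, with $X=X^{x,u}$,
\begin{align}
e^{-t}w(X_t)&\le\E\Big[\int_t^\infty e^{-s}\ell(X_s)\,ds\,\Big|\,\cF_t\Big],\label{DPP1}\\
w(x)&\le\E\Big[\int_0^te^{-s}\ell(X_s)\,ds+e^{-t}w(X_t)\Big].\label{DPP2}
\end{align}
\end{enumerate}
\end{proposition}

These facts are classical. The arguments are recalled in the Appendix.

\subsection{Running Cost Problems and Their Zero Sets}

For $(p,M)\in\R^d\times\mathbb S^d$, set
\begin{equation}\label{A}
\cA(p,M):=\scal{p,a}+\tfrac12\tr(QM)-\int_{|y|\le1}\scal{p,y}\,\nu(dy)
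\end{equation}
if $Qp=0$ and the integral converges absolutely, and $\cA(p,M):=+\infty$ otherwise. Thus $\cA(p,M)$ is finite exactly when the L\'evy process $\scal{p,Z}+\frac12\tr(M[Z])$ has finite variation, and it is then the drift of this process. We write
\[
\cH^u\phi(x):=\scal{f(x,u),\nabla\phi(x)}+\cA\big(\sigma^\top\nabla\phi(x),\,\sigma^\top D^2\phi(x)\sigma\big),\qquad\sigma=\sigma(x,u).
\]
For a closed set $K\subset\R^m$, consider the following tangency condition.
\begin{itemize}
\item[(T)] Whenever $\phi\in C^2$ has a local maximum on $K$ at $x\in K$, there is $u\in U$ with $G(x,u,S)\subset K$ and $\cH^u\phi(x)\le0$.
\end{itemize}

\begin{proposition}\label{PropZero}
The set $\{w=0\}$ is the largest closed subset of $\{\ell=0\}$ that satisfies \textup{(T)}.
\end{proposition}

\begin{proof}
\textbf{Step 1.} We show that (T) is equivalent to
\begin{itemize}
\item[(P)] $\min_u\cL^u\phi(x)\le0$ whenever $\phi\in C_b^2$ attains its maximum over $K$ at $x$.
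\end{itemize}
For such $\phi$ and $x$, the control given by (T) satisfies
\begin{equation}\label{TP}
\cL^u\phi(x)=\cH^u\phi(x)+\int\big[\phi(G(x,u,y))-\phi(x)\big]\nu(dy)\le0 .
\end{equation}

Conversely, assume (P) and take $\phi$ and $x$ as in (T). After subtracting a constant and multiplying by a cut-off, we have $\phi\in C_b^2$ and $\phi\le0=\phi(x)$ on $K$. Choose $\vartheta\in C_b^2$ that is positive off $K$ and vanishes on $K$ together with its first two derivatives. The functions
\[
\phi_n:=\frac{e^{n\phi}-1}{n}+n\vartheta
\]
increase with $n$ and attain their maximum $0$ over $K$ at $x$. Put $p=\sigma^\top\nabla\phi(x)$ and $M=\sigma^\top D^2\phi(x)\sigma$. Then
\begin{align*}
\cL^u\phi_n(x)={}&\scal{f,\nabla\phi(x)}+\scal{p,a}+\tfrac12\tr(QM)+\tfrac n2\scal{Qp,p}\\
&+\int\big[\phi_n(G(x,u,y))-\scal{p,y}\mathbf 1_{|y|\le1}\big]\nu(dy).
\end{align*}
This is continuous in $u$ and non-decreasing in $n$. By (P) and compactness, a single $u$ makes it non-positive for all $n$. Hence $Qp=0$.

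Now $\phi_n$ increases to $0$ on $K$ and to $+\infty$ off $K$, and the integrand for $n=1$ is integrable. By monotone convergence, $G(x,u,y)\in K$ for $\nu$-almost every $y$, hence for every $y\in S$. Monotone convergence also shows that $\scal{p,y}\mathbf 1_{|y|\le1}$ is integrable and that $\cH^u\phi(x)\le0$.

\textbf{Step 2.} The set $K_0:=\{w=0\}$ is closed, and it lies in $\{\ell=0\}$ by Proposition \ref{PropBasic}, assertion 1. We check (P) for $K_0$.

Let $\phi\in C_b^2$ satisfy $\phi\le0=\phi(x)$ on $K_0$, where $x\in K_0$. Multiply $\phi$ by a cut-off equal to $1$ on a large ball, and subtract a small multiple of $|\cdot-x|^2/(1+|\cdot-x|^2)$. This changes $\cL^u\phi(x)$ arbitrarily little, uniformly in $u$. We may therefore assume that $\{\phi\ge0\}$ is compact and meets $K_0$ only at $x$.

The function $nw-\phi$ then has a global minimum point $x_n$, and $0\le nw(x_n)\le\phi(x_n)$. It follows that $x_n\to x$ and $nw(x_n)\to0$. By \eqref{DPP1},
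\[
e^tnw(x_n)\ge\inf_u\E\big[nw(X_t^{x_n,u})\big]\ge nw(x_n)+\inf_u\E\big[\phi(X_t^{x_n,u})-\phi(x_n)\big].
\]
Apply It\^o's formula, divide by $t$ and let $t\to0$, using Proposition \ref{PropBasic}, assertion 1. We obtain $\min_u\cL^u\phi(x_n)\le nw(x_n)$. Letting $n\to\infty$ gives (P).

\textbf{Step 3.} Let $w^\eps$ be the value \eqref{w} for the $\eps$-shaken system. Let $\phi_\eps$ be its convolution with a smooth probability density supported in $\{|\theta|\le\eps\}$. By Proposition \ref{PropBasic}, assertion 2, $\phi_\eps\to w$ pointwise.

For a constant control $(u,\theta)$, the shaken trajectory from $x-\theta$ is $X^{x,u}-\theta$. Write \eqref{DPP2} for it, average over $\theta$, and differentiate at $t=0$. This gives
\begin{equation}\label{sub}
\phi_\eps\le\ell+[\ell]_1\eps+\cL^u\phi_\eps\quad\text{on }\R^m,\text{ for every }u\in U .
\end{equation}

Let $K\subset\{\ell=0\}$ be closed, non-empty and satisfy (P). Fix a smooth compactly supported $\chi\ge0$ with $\chi(0)=1$. Given $\gamma>0$, take $x_1\in K$ with $\phi_\eps(x_1)>\sup_K\phi_\eps-\gamma$. Then $\phi_\eps+\gamma\chi(\cdot-x_1)$ attains its maximum over $K$. At a maximum point, (P) and \eqref{sub} give $\sup_K\phi_\eps\le[\ell]_1\eps+C\gamma$. Letting $\gamma$ and $\eps$ tend to $0$, we get $K\subset K_0$.
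\end{proof}

\section{The Relaxed Problem and the Support of the Noise}\label{Sec3}

\subsection{Formulation and Main Results}

Besides $S$ and $\cA$, we attach to $Z$ the cone
\[
\cC:=\Big\{(p,M)\in\R^d\times\mathbb S^d:\ \exists\eps>0,\ \scal{p,y}+\tfrac12\scal{My,y}\le0\text{ for all }y\in S\text{ with }|y|\le\eps\Big\}.
\]

\begin{theorem}\label{ThV}
For two $\R^d$-valued L\'evy processes $Z$ and $Z'$, the following are equivalent.
\begin{enumerate}
\item[(i)] $V_Z\le V_{Z'}$ for every system satisfying Assumption \ref{Ass}.
\item[(ii)] The same holds for every such system with no control and $m\le d+1$.
\item[(iii)] $\Supp(Z,[Z])\subset\Supp(Z',[Z'])$.
\item[(iv)] $S\subset S'$, and $\cA\le\cA'$ on $\cC'$.
\end{enumerate}
\end{theorem}

The proof goes through a characterization of $V_Z$. A bounded lower semicontinuous function $\psi\ge L$ is called a \emph{supersolution} if, whenever $\phi\in C^2$ and $\psi-\phi$ has a local minimum at $x$, there is $u\in U$ such that
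\begin{equation}\label{HJ}
\psi(G(x,u,y))\le\psi(x)\ \text{ for all }y\in S,\qquad\text{and}\qquad\cH^u\phi(x)\le h\psi(x).
\end{equation}

\begin{theorem}\label{ThHJ}
For every L\'evy process and every system, $V_Z$ is the smallest supersolution.
\end{theorem}

\begin{remark}
For compound Poisson noise, \eqref{HJ} is the supersolution inequality of \cite{GLW}. Adding the subsolution condition of \cite[Definition 14]{GLW} does not single out $V_Z$. When $f=g=0$, the upper Hamiltonian used there is $+\infty$ at every contact point, so every constant above $\sup L$ is a solution. For this reason we do not use the uniqueness assertion of \cite[Theorem 15]{GLW}.
\end{remark}

The two theorems are proved in three steps.

\subsection{Step 1. The Hamilton-Jacobi Inequality}\label{Step1}

\begin{proof}[Proof of Theorem \ref{ThHJ}]
Adjoin to the state a coordinate $s$ with $ds=h\,dt$, and let $w$ correspond to
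\[
\ell(x,s):=1\wedge(\log L(x)-s)^+ .
\]
Then $w(x,s)=0$ means that $(e^{-ht}L(X_t)-e^s)^+$ tends to $0$ in measure along some sequence of controls. In that case $V_Z(x)\le e^s$, by bounded convergence. Conversely, suppose that $V_Z(x)\le e^s$. Choose controls whose $\LL^q$ cost is at most $e^s+1/q$. Markov's inequality gives the convergence in measure as $q\to\infty$. Therefore
\begin{equation}\label{epi}
\{w=0\}=\{(x,s):\ \log V_Z(x)\le s\}.
\end{equation}
By Proposition \ref{PropZero}, $V_Z$ is lower semicontinuous and $V_Z\ge L$. Condition (T), applied to $\phi(x)-e^s$ at the point $(x,\log V_Z(x))$, is \eqref{HJ}. So $V_Z$ is a supersolution.

Let $\psi$ be any supersolution, and put $K:=\{(x,s):\log\psi(x)\le s\}\subset\{\ell=0\}$. The functions $\phi_\eps$ in \eqref{sub} are non-increasing in $s$, because $\ell$ is. As in Step 3 above, we can choose $x_1$ so that
\[
\Phi(x,s):=\phi_\eps(x,s)-\gamma\arctan s+\gamma\chi(x-x_1)
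\]
attains its maximum over $K$. Since $\partial_s\Phi<0$, it does so at a point $(\hat x,\log\psi(\hat x))$. Near this point, the implicit function theorem gives
\[
\Phi-\max_K\Phi=c(x,s)\,(\phi(x)-e^s),
\]
with $\phi$ and $c$ smooth and $c>0$. Hence $\psi-\phi$ has a local minimum, equal to $0$, at $\hat x$.

Let $u$ satisfy \eqref{HJ} at $\hat x$. Then $Q\sigma^\top\nabla\phi(\hat x)=0$, so the terms of $D^2\Phi$ that contain $\nabla c$ do not contribute to $\cH^u\Phi$. At the maximum point we thus have
\[
\cH^u\Phi=c\,\big(\cH^u\phi(\hat x)-h\psi(\hat x)\big)\le0 ,
\]
and all jumps land in $K$. By \eqref{TP}, $\cL^u\Phi\le0$ there. Then \eqref{sub} gives $\sup_K\phi_\eps\le[\ell]_1\eps+C\gamma$. Hence $w=0$ on $K$, and $V_Z\le\psi$ by \eqref{epi}.
\end{proof}

\subsection{Step 2. Inclusion of Supports}

Let $Y$ be a L\'evy process in a Euclidean space $E$. For $\xi\in E$, let $\alpha(\xi)$ be the drift of $\scal{\xi,Y}$ if this process has finite variation, and $+\infty$ otherwise. In this subsection only, $(a,Q,\nu)$ and $S$ refer to $Y$.

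\begin{lemma}\label{LemSupp}
One has $\Supp Y\subset\Supp Y'$ if and only if $S\subset S'$ and $\alpha(\xi)\le\alpha'(\xi)$ for every $\xi$ that is non-positive on $S'$ near $0$.
\end{lemma}

\begin{proof}
\emph{Necessity.} The paths whose jumps all lie in $S'$ form a closed set. Hence $S\subset S'$.

Let $\xi$ be non-positive on $S'\cap\{|y|<\eps\}$, with $\alpha'(\xi)<\infty$. Consider the paths $\gamma$ that either have a jump of size at least $\eps$ in $[0,1]$, or satisfy $\scal{\xi,\gamma_t}\le\alpha'(\xi)t$ for all $t<1$. This set is closed and carries the law of $Y'$, hence also that of $Y$. Let $Y^\eps$ be $Y$ without its jumps of size at least $\eps$. Conditioning on the absence of such jumps in $[0,1]$, we see that $\alpha'(\xi)t-\scal{\xi,Y^\eps_t}$ is a non-negative L\'evy process. It is thus a subordinator, and its drift $\alpha'(\xi)-\alpha(\xi)$ is non-negative.

\emph{Sufficiency.} For $\delta<1$ we use the decomposition into independent parts
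\begin{equation}\label{LI}
Y_t=a_\delta t+B_t+J^\delta_t+M^\delta_t,\qquad a_\delta:=a-\int_{\delta<|y|\le1}y\,\nu(dy).
\end{equation}
Here $B$ is the Gaussian part, $J^\delta$ is the sum of the jumps larger than $\delta$, and $M^\delta$ is the martingale of the remaining jumps. We first prove the following.

\smallskip
\noindent\emph{Claim. Let $\eps\in(0,1)$ and $v\in E$. Assume that $\scal{\xi,v}\le\alpha'(\xi)$ for every $\xi$ that is non-positive on $S'\cap\{|y|<\eps\}$. Then, for each $T$, with positive probability,}
\[
\sup_{t\le T}|Y'_t-vt|\le(T+\dim E+3)\eps .
\]

Let $C_\delta$ be the convex cone generated by $\Ran Q'$ and $S'\cap\{\delta<|y|<\eps\}$. We show that $d_{C_\delta}(v-a'_\delta)<\eps$ for all small $\delta$. If not, then along a sequence $\delta\to0$ there are unit vectors $\xi_\delta$, non-positive on $C_\delta$, with $\scal{\xi_\delta,v-a'_\delta}\ge\eps$. We may assume that $\xi_\delta\to\xi$. Then $Q'\xi=0$, and $\xi$ is non-positive on $S'\cap\{|y|<\eps\}$. Fatou's lemma, applied to $-\scal{\xi_\delta,y}\mathbf 1_{\delta<|y|<\eps}$, gives
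\[
\alpha'(\xi)\le\liminf\scal{\xi_\delta,a'_\delta}\le\scal{\xi,v}-\eps ,
\]
which contradicts the assumption.

Take $\delta$ so small that, in addition, $\sup_{t\le T}|M'^{\delta}_t|\le\eps$ with positive probability. By Carath\'eodory's theorem, $v-a'_\delta$ is within $\eps$ of $b+\sum_{i\le k}c_iy_i$, where
\[
b\in\Ran Q',\quad k\le\dim E,\quad c_i>0,\quad y_i\in S',\quad\delta<|y_i|<\eps .
\]
With positive probability, $B'_t$ stays within $\eps$ of $bt$ on $[0,T]$. With positive probability, $J'^{\delta}$ makes one jump very close to $y_i$ in each interval $((j-1)/c_i,j/c_i)$ that meets $[0,T]$, for every $i$, and makes no other jump before $T$. It then stays within $(k+1)\eps$ of $t\sum_ic_iy_i$. The Claim follows by independence.

\smallskip
Now fix a typical path of $Y$. Its jumps lie in $S$, and $M^\delta\to0$ locally uniformly along a sequence $\delta\to0$. Fix a continuity time $T$ and $\eta>0$. We choose, in this order:
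\begin{itemize}
\item a continuous path $\beta$ in $\Ran Q$, starting at $0$ and made of $n$ linear pieces, within $\eta$ of $B$ on $[0,T]$;
\item $\eps\in(0,1)$ with $n(T+\dim E+3)\eps\le\eta$;
\item $\delta<\eps$ with $\sup_{t\le T}|M^\delta_t|\le\eta$.
\end{itemize}
Each velocity $v=a_\delta+\dot\beta$ satisfies the assumption of the Claim. Indeed, let $\xi$ be as there, with $\alpha'(\xi)<\infty$. Then $\alpha(\xi)<\infty$, so $Q\xi=0$ and
\[
\scal{\xi,v}=\alpha(\xi)+\int_{|y|\le\delta}\scal{\xi,y}\,\nu(dy)\le\alpha(\xi)\le\alpha'(\xi).
\]
By independence of increments, $Y'$ stays within $\eta$ of the continuous path $a_\delta t+\beta_t$ on $[0,T]$ with positive probability.

The fixed path $J^\delta$ has finitely many jumps $(t_i,z_i)$ before $T$, and $z_i\in S'$. Add to $Y'$ independent jumps whose laws are $dt\,\nu'(dy)$ normalized on small neighbourhoods of the $(t_i,z_i)$. By Mecke's formula \cite[Chapter 4]{LP}, the resulting law is absolutely continuous with respect to that of $Y'$. So $\Supp Y'$ contains a path that is within $4\eta$ of our path of $Y$ on $[0,T]$, after a time change of size at most $\eta$. As $\eta$ and $T$ are arbitrary, $Y\in\Supp Y'$ almost surely.
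\end{proof}

\subsection{Step 3. Proof of Theorem \ref{ThV}}

\noindent\textbf{(iii)$\Leftrightarrow$(iv).} Apply Lemma \ref{LemSupp} to the L\'evy process $(Z,[Z])$, whose possible jumps are the pairs $(y,y\otimes y)$ with $y\in S$. For $\xi=(p,M/2)$ one has $\alpha(\xi)=\cA(p,M)$.

\medskip
\noindent\textbf{(iv)$\Rightarrow$(i).} Let $\psi:=V_{Z'}$, and let $\psi-\phi$ have a local minimum at $x$. Take $u$ satisfying \eqref{HJ} for $Z'$. Since $S\subset S'$, the first condition in \eqref{HJ} also holds for $Z$. Put $p=\sigma^\top\nabla\phi(x)$ and $M=\sigma^\top D^2\phi(x)\sigma$. For small $y\in S'$,
\[
0\ge\psi(G(x,u,y))-\psi(x)\ge\phi(G(x,u,y))-\phi(x)=\scal{p,y}+\tfrac12\scal{My,y}+o(|y|^2).
\]
Hence $(p,M-\eps I)\in\cC'$ for every $\eps>0$. Using (iv) and letting $\eps\to0$, we get $\cA(p,M)\le\cA'(p,M)$. So $\psi$ is a supersolution for $Z$, and $V_Z\le\psi$ by Theorem \ref{ThHJ}.

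\medskip
\noindent\textbf{(i)$\Rightarrow$(ii)} is trivial.

\medskip
\noindent\textbf{(ii)$\Rightarrow$(iv).} Consider uncontrolled dynamics with $m\le d+1$, and a closed set $K$ that they almost surely do not leave under $Z'$. For $L=1+n(1\wedge d_K)$, we have $V_Z\le V_{Z'}\le1$ on $K$. Without control, $V_Z$ is an essential supremum. Letting $n\to\infty$, we see that the trajectories driven by $Z$ from points of $K$ remain in $K$ too. By Proposition \ref{PropZero} with $\ell=1\wedge d_K$, the set $K$ satisfies (T) for $Z$. We use this fact twice.

First, let $y_0\notin S'\cup\{0\}$. Take a continuous $\chi$ that vanishes on $S'$ and near $0$, with $\chi(y_0)=1$. The equation $dX=\int\chi(y)N(dt,dy)$ leaves $K=\{0\}$ invariant under $Z'$. By (T), $\chi=0$ on $S$. This proves that $S\subset S'$.

Next, let $(p,M)\in\cC'$ with $c:=\cA'(p,M)<\infty$. The function $\pi(y):=\scal{p,y}+\frac12\scal{My,y}$ is non-positive on $S'\cap\{|y|\le\eps\}$ for some $\eps>0$. Let $\chi:\R^d\to[0,1]$ be continuous, equal to $0$ near $0$ and to $1$ for $|y|\ge\eps$. Let $\kappa:\R^d\to\R$ be smooth and compactly supported, with $\kappa(0)=1$. In $\R^d\times\R$, consider
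\begin{align*}
dx&=\kappa(x_-)\,dZ,\\
dz&=\kappa^2(x_-)\Big[\scal{p,dZ}-c\,dt-\int\chi(y)\pi(y)N(dt,dy)\Big]-\kappa(x_-)\scal{Mx_-,dZ}.
\end{align*}
These coefficients satisfy Assumption \ref{Ass}. For $\zeta:=z+\frac12\scal{Mx,x}$, integration by parts gives
\[
d\zeta=\kappa^2(x_-)\Big[\scal{p,dZ}+\tfrac12\tr(M\,d[Z])-c\,dt-\int\chi\pi\,N(dt,dy)\Big].
\]
Under $Z'$, the bracket equals $\int(1-\chi)\pi\,N'(dt,dy)\le0$. So $K=\{\zeta\le0\}$ is invariant. Condition (T) for $Z$, at the origin and with $\phi=\zeta$, reads $-c+\cA(p,M)\le0$. This is (iv). \qed

\section{The Standard Formulation}\label{Sec4}

\subsection{Null Sets}

Let $\cF^0_T$ be the $\sigma$-field of path space generated by the coordinates up to time $T$. Let $\PP_Z$ be the law of $Z$.

\begin{theorem}\label{ThW}
Let $Z$ and $Z'$ be $\R^d$-valued L\'evy processes, with $Z$ not deterministic. Then $W_Z\le W_{Z'}$ for every system if and only if $\PP_Z\ll\PP_{Z'}$ on $\cF^0_T$ for every $T$. If absolute continuity fails, then for every $h>0$ there is a system with $m=d+4$ and two control values for which $W_{Z'}(0)=1$ and $W_Z(0)\ge2$.
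\end{theorem}

A null set may depend on the whole path, at all scales, while a system has only finitely many coordinates and Lipschitz coefficients. The next lemma shows that one integral along the path is enough to record it.

\begin{lemma}\label{LemDetect}
Let $P$ and $P'$ be two laws of $\R^d$-valued c\`adl\`ag processes, with $P\not\ll P'$ on $\cF^0_T$. There are a bounded Lipschitz function $\varphi$ on $\R\times\R^d$, vanishing for $t\notin[0,T+1]$, and a compact set $C\subset\R$ such that the functional $\xi(\gamma):=\int_0^{T+1}\varphi(t,\gamma_t)\,dt$ satisfies
\[
P(\xi\in C)>0,\qquad P'(\xi\in C)=0 .
\]
\end{lemma}

\begin{proof}
Take $A\in\cF^0_T$ with $P(A)>0=P'(A)$. The $\sigma$-field $\cF^0_T$ is generated by countably many digits
\[
b_k(\gamma):=\mathbf 1\{\gamma^{i_k}_{t_k}>c_k\},\qquad k\ge1,
\]
with $t_k\le T$ and $P(\gamma^{i_k}_{t_k}=c_k)=0$. Thus $A=\{b\in\tilde A\}$ for a Borel set $\tilde A\subset\{0,1\}^{\mathbb N}$.

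For $\delta_k\in(0,1)$, let $\rho_k$ be a Lipschitz probability density that is positive exactly on $(t_k,t_k+\delta_k)$. Let $\chi_k(z)$ be the projection of $\frac12+(z^{i_k}-c_k)/\delta_k$ onto $[0,1]$. Put
\[
\eta_k(\gamma):=\int\rho_k(t)\chi_k(\gamma_t)\,dt\in[0,1].
\]
Right-continuity of the paths has two consequences. If $\eta_k\in\{0,1\}$, then $\eta_k=b_k$. Moreover, $P(\eta_k\ne b_k)\le2^{-k-1}P(A)$ when $\delta_k$ is small enough. With this choice, the event $\{\eta\in\tilde A\}$ is contained in $A$ and has positive $P$-probability. By inner regularity, there is a compact set $D\subset\tilde A$ with
\begin{equation}\label{D}
P(\eta\in D)>0=P'(\eta\in D).
\end{equation}

It remains to compress the sequence $\eta$ into one number. Choose $\lambda_k\in(0,4^{-k}]$ such that the bounded Lipschitz norms of the functions $\lambda_k\rho_k(t)\chi_k(z)$ are summable. Let $\omega_k$ be independent and uniform on $[1,2]$, and put $H_\omega(v):=\sum_k\omega_k\lambda_kv_k$.

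Fix $v\in[0,1]^{\mathbb N}\setminus D$. Suppose that $H_\omega(v)=H_\omega(v')$ for some $v'\in D$. Then $v'_k\ne v_k$ for some $k$, and
\[
\omega_k\lambda_k(v_k-v'_k)\in\Big\{\sum_{j\ne k}\omega_j\lambda_j(v''_j-v_j):\ v''\in\{0,1\}^{\mathbb N}\Big\}.
\]
The set on the right does not depend on $\omega_k$. It is Lebesgue-null, since for each $n$ it is covered by $2^n$ intervals of length $4^{-n}$. There are countably many choices of $k$ and $v'_k$. Hence $H_\omega(v)\notin H_\omega(D)$ for almost every $\omega$.

The set of pairs $(\omega,v)$ with $H_\omega(v)\in H_\omega(D)$ is compact. By Fubini's theorem and \eqref{D}, some $\omega$ satisfies $P'(H_\omega(\eta)\in H_\omega(D))=0$. Take $C:=H_\omega(D)$ and $\varphi(t,z):=\sum_k\omega_k\lambda_k\rho_k(t)\chi_k(z)$, so that $\xi=H_\omega(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThW}]
Assume local absolute continuity. A control for $Z'$ has a version that is a predictable functional of the path, and this functional is also a control for $Z$. Stochastic integrals are preserved by absolutely continuous changes of measure \cite[Chapter II]{Protter}. On each finite horizon, the solution of \eqref{SDE} under $\PP_{Z'}$ is therefore the solution under $\PP_Z$. Every essential bound on the cost is inherited, so $W_Z\le W_{Z'}$.

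Assume now that absolute continuity fails on $\cF^0_T$, and take $\varphi$ and $C$ from Lemma \ref{LemDetect}. We define a scalar process $R$ from the driving noise in one of two ways.
\begin{itemize}
\item If $\nu\ne0$, let $dR=\int\chi(y)N(dt,dy)$, where $\chi\ge0$ is bounded, continuous and zero near $0$, with $\int\chi\,d\nu>0$.
\item If $\nu=0$, then $Q\ne0$, and we let $dR=\scal{p,dZ}$ with $Qp\ne0$.
\end{itemize}
For $j=1,2$, let $b_j:\R\to[0,1]$ be Lipschitz and positive exactly on $(T+j,T+j+1)$. Take $U=\{-1,1\}$ and, starting from the origin,
\begin{gather*}
dr=dt,\qquad dx=dZ,\qquad d\xi=\varphi(r,x)\,dt,\qquad dz=b_1(r)\,u\,dt,\\
dv=b_1(r)\big[1\wedge(|z|-d_C(\xi))^+\big]dt+b_2(r)\,(1\wedge v_-^+)\,dR .
\end{gather*}
The cost is $L:=1+4e^{h(T+4)}(1\wedge v^+)$. Assumption \ref{Ass} holds. From time $T+1$ on, $\xi$ is the random variable of Lemma \ref{LemDetect}.

Under $Z'$, one has $d_C(\xi)>0$ almost surely. The controller reverses $u$ each time $|z|$ reaches $d_C(\xi)$. Then $v\equiv0$, and $W_{Z'}(0)=1$.

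Under $Z$, the event $\{\xi\in C\}$ has positive probability. Whatever the control, $|\dot z|=b_1>0$ almost everywhere on $(T+1,T+2)$. So $z$ is not identically zero there, and $v_{T+2}>0$ on this event. Afterwards, and until it reaches $1$, the process $v$ equals $v_{T+2}$ times the stochastic exponential of $\int b_2\,dR$. This exponential is independent of $\cF_{T+2}$, and its value at time $T+3$ is not essentially bounded. Hence $v$ reaches $[1,\infty)$ by time $T+3$ with positive probability. By right-continuity it then exceeds $1/2$ during an interval of time. This gives $W_Z(0)\ge2$.
\end{proof}

\subsection{When the Two Values Agree}

The system just built magnifies arbitrarily small errors. When the relaxed value is uniformly continuous, small errors stay harmless, and the standard problem forgets the null sets as well.

\begin{theorem}\label{ThGap}
Suppose that there is $\Lambda\ge1$ such that $G(\cdot,u,y)$ is $\Lambda$-Lipschitz for all $u\in U$ and $y\in S$. If $V_Z$ is uniformly continuous, then $W_Z=V_Z$. This is the case, for every $h>0$, when $\Lambda=1$ and $\sigma$ does not depend on $x$.
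\end{theorem}

With infinitely many jumps, one cannot choose a new plan after each of them. We change plan only when a tolerance has been used up, and we modify the control so that no jump can overshoot this tolerance by much.

\begin{lemma}\label{LemStop}
Assume the above bound on $G$, and let $K=\{w=0\}$ with $w$ as in \eqref{w}. For $x\in K$ and $\eta>0$ there are $\delta>0$ and a control $\tilde u$ with the following property. If $|\tilde x-x|<\delta$, there is a stopping time $\tau\le1$ with $\PP(\tau=1)\ge\frac12$ such that, almost surely,
\[
d_K(X_t^{\tilde x,\tilde u})\le\eta\quad\text{for all }t\in[0,\tau].
\]
\end{lemma}

\begin{proof}
The set $\Gamma:=\{(z,u)\in K\times U:\ G(z,u,S)\subset K\}$ is closed. It projects onto $K$, by (T) with $\phi=0$. It is the zero set of the continuous function
\[
\Psi(z,u):=w(z)+\int(1\wedge|y|^2)\,w(G(z,u,y))\,\nu(dy).
\]

Let $u^n$ be controls whose cost in \eqref{w} tends to $0$, and put $X^n:=X^{x,u^n}$. By \eqref{DPP1} and Doob's inequality, $\sup_{t\le1}w(X^n_t)\to0$ in probability. The compensation formula and dominated convergence then give
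\[
\E\int_0^1\Psi(X^n_{t-},u^n_t)\,dt=\E\Big[\int_0^1w(X^n_t)\,dt+\sum_{t\le1}(1\wedge|\Delta Z_t|^2)\,w(X^n_t)\Big]\longrightarrow0 .
\]
The variables $\sup_{t\le1}|X^n_t|$ are tight. Hence $\sup_{t\le1}d_K(X^n_t)\to0$ in probability, and $d_\Gamma(X^n_-,u^n)\to0$ in measure on $\Omega\times[0,1]$.

Put $\rho:=\eta/(2\Lambda)$. If $d_K(z)\le\rho$, select in a Borel way a point $(z',u')$ of the non-empty compact set $\Gamma\cap\{|z'-z|\le\rho\}$ that is nearest to $(z,u)$, and set $\Pi(z,u):=u'$. Otherwise set $\Pi(z,u):=u$. The control $\tilde u^n:=\Pi(X^n_-,u^n)$ is predictable, and its distance to $u^n$ tends to $0$ in measure.

Write $\tilde X:=X^{\tilde x,\tilde u^n}$ and
\begin{equation}\label{tau}
\tau:=1\wedge\inf\{t:\ d_K(X^n_t)>\rho\ \text{ or }\ |\tilde X_t-X^n_t|>\rho\}.
\end{equation}
By Proposition \ref{PropBasic}, assertion 2, there are $n$ and $\delta<\rho$ such that $\PP(\tau=1)\ge\frac12$ whenever $|\tilde x-x|<\delta$. We take $\tilde u:=\tilde u^n$.

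Before $\tau$, one has $d_K(\tilde X_t)\le2\rho\le\eta$. Moreover, $\tau>0$, and $\tilde X_{\tau-}$ is within $2\rho$ of a point $z'$ with $(z',\tilde u_\tau)\in\Gamma$. Since $\Delta Z_\tau\in S\cup\{0\}$, the point $G(z',\tilde u_\tau,\Delta Z_\tau)$ lies in $K$. It is within $2\Lambda\rho=\eta$ of $\tilde X_\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThGap}]
We apply the lemma to the extended system of Subsection \ref{Step1}, for which $K$ is the epigraph \eqref{epi}. Fix $\eps>0$. As $\log V_Z$ is uniformly continuous, there are $\eta_k>0$ such that
\[
d_K(x,s)\le\eta_k\quad\Longrightarrow\quad\log V_Z(x)\le s+2^{-k}\eps .
\]
For each $k\ge0$, cover $K$ by countably many of the balls that Lemma \ref{LemStop} provides for $\eta_k$.

Start with $\tau_0=0$. At time $\tau_k$, choose the first ball of the $k$-th cover that contains $(X_{\tau_k},\log V_Z(X_{\tau_k}))$. Apply its control to the noise $Z_{\tau_k+\cdot}-Z_{\tau_k}$ for the duration \eqref{tau}. This defines $\tau_{k+1}$. Almost surely,
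\[
\log V_Z(X_t)\le\log V_Z(X_{\tau_k})+h(t-\tau_k)+2^{-k}\eps\quad\text{for }t\in[\tau_k,\tau_{k+1}].
\]
Since $\PP(\tau_{k+1}-\tau_k=1\mid\cF_{\tau_k})\ge\frac12$, we have $\tau_k\to\infty$. Summing over $k$ gives
\[
e^{-ht}L(X_t)\le e^{-ht}V_Z(X_t)\le e^{2\eps}V_Z(x)\quad\text{for all }t\ge0 .
\]
Hence $W_Z\le V_Z$, and the two values are equal.

Finally, let $\Lambda=1$ and $\sigma=\sigma(u)$. The difference of two trajectories with the same control has finite variation, and its norm does not increase at jumps. It is thus at most $e^{[f]_1t}|x-x'|$. It follows that
\[
|V_Z(x)-V_Z(x')|\le\sup_{t\ge0}e^{-ht}\min\big\{\sup L,\ [L]_1e^{[f]_1t}|x-x'|\big\},
\]
which tends to $0$ with $|x-x'|$.
\end{proof}

\begin{remark}
Deterministic $Z$ must be excluded in Theorem \ref{ThW}. Take $Z=0$, and let $Z'$ be a scalar symmetric stable process of index less than $2$. Theorems \ref{ThGap} and \ref{ThV} give $W_Z=V_Z\le V_{Z'}\le W_{Z'}$ for every system, although the two laws are singular.
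\end{remark}

\section{Going Back to Models of Claims}\label{Sec5}

Two L\'evy processes are called \emph{interchangeable} if they give the same relaxed value for every system. By Theorem \ref{ThV}, this means that $S=S'$ and $\cA=\cA'$ on $\cC$. Since $\cC$ contains $(0,M)$ for every $M\le0$, it forces $Q=Q'$.

\subsection*{Compound Poisson Claims}

In the setting of Remark \ref{RemSource} one has $\cA\equiv0$. The relaxed values are therefore ordered exactly by inclusion of the supports of the claim laws. The standard values are ordered exactly by absolute continuity of the claim laws. The intensity plays no role in either. For relaxed problems, this model also covers many noises of infinite activity.

\begin{corollary}
A L\'evy process $Z$ is interchangeable with a compound Poisson process with drift if and only if $Q=0$ and $\scal{p,Z}$ has finite variation whenever $(p,M)\in\cC$.
\end{corollary}

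\begin{proof}
A compound Poisson process with drift has $Q'=0$ and $\cA'<\infty$, which gives necessity. Conversely, the drift of $\scal{p,Z}$ is linear in $p$ on the subspace where it is defined. It thus equals $\scal{p,b}$ there, for some $b\in\R^d$. Take the process with drift $b$ and finite L\'evy measure $(1\wedge|y|^2)\nu(dy)$.
\end{proof}

\subsection*{Further Examples}

\begin{enumerate}
\item \emph{Scalar noise.} Let $d=1$. If $Q>0$, then $\cA(p,M)=+\infty$ for $p\ne0$. If $S$ accumulates at $0$ from both sides, then $p=0$ on $\cC$. In these two cases, $(S,Q)$ is a complete invariant for interchangeability. In the remaining case one must add the number $a-\int_{|y|\le1}y\,\nu(dy)\in[-\infty,\infty]$.

\item \emph{Stable noise.} All scalar stable processes with jumps of both signs have the same relaxed values. Two of them with different indices have singular laws, since the index can be recovered by counting small jumps. So neither dominates the other for standard values.

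\item \emph{Adding a Brownian motion.} Let $S'$ contain a punctured neighbourhood of $0$, so that $\cC'=\{(0,M):M\le0\}$. If $B$ is an independent Brownian motion, then $V_{Z'+B}\le V_{Z'}$ for every system, with strict inequality for some system. The added noise helps the controller: small jumps can imitate $B$, but they cannot cancel its quadratic variation.

\item \emph{The bracket matters without a Gaussian part.} Let $Z'$ be compound Poisson in $\R^2$, with jumps $(r,r^2)$ and $r$ uniform on $[-1,1]$. Let $Z_t=Z'_t+te_2$. By Lemma \ref{LemSupp}, $\Supp Z\subset\Supp Z'$. However, $(e_2,-2e_1\otimes e_1)\in\cC'$, and $\cA=1>0=\cA'$ at this point. So $V_Z\le V_{Z'}$ fails for some system.

\item \emph{Continuous noise.} If $\nu=\nu'=0$, condition (iv) says that $Q=Q'$ and $a-a'\in\Ran Q$. This is the Cameron-Martin condition for local equivalence of the laws. It takes jumps to separate the two comparisons.
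\end{enumerate}

\subsection{Limits of the Results}

Theorems \ref{ThV} and \ref{ThW} compare noises over all systems at once. A particular system may depend on fewer features of its noise, and the system used in Theorem \ref{ThW} is designed for the proof. We have not checked the hypotheses of Theorem \ref{ThGap} for the SIR network of \cite{GLW}. Finally, noises without stationary independent increments are not treated, although Lemma \ref{LemDetect} applies to them.

\section{Appendix}

\subsection{Proof of Proposition \ref{PropBasic}}

The probability that $Z$ has no jump larger than $R'$ before time $T$ tends to $1$ as $R'\to\infty$. On this event, all solutions coincide on $[0,T]$ with those driven by $Z$ without its large jumps. For the first two assertions we may thus assume that the jumps are bounded. Equation \eqref{SDE} then has bounded, Lipschitz and square-integrable coefficients.
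\begin{enumerate}
\item Doob's inequality gives $\E\sup_{s\le t}|X^{x,u}_s-x|^2\le C(t+t^2)$, uniformly in $(x,u)$.

\item Write $X^n=X^{x_n,u^n}$. Doob's and Gronwall's inequalities give
\[
\E\sup_{t\le T}|X^n_t-\tilde X^n_t|^2\le C\Big(|x_n-\tilde x_n|^2+\eps_n^2+\E\int_0^T\Delta(X^n_t,u^n_t,\tilde u^n_t)\,dt\Big).
\]
Here $\Delta(x,u,\tilde u)$ is the sum of the squared differences between the coefficients at $(x,u)$ and at $(x,\tilde u)$. For $g$, the difference is measured in both $\LL^1(\nu)$ and $\LL^2(\nu)$. The function $\Delta$ is bounded and continuous, and vanishes when $u=\tilde u$. By assertion 1, the last term tends to $0$.

\item By assertion 2, the cost in \eqref{w} is continuous in $x$, uniformly in the control. So $w$ is continuous. The two inequalities are the halves of the dynamic programming principle; compare \cite{Pham}. Given $\cF_t$, the later increments of $Z$ form a copy of $Z$, and a control whose past is frozen is again a control. This gives \eqref{DPP1}. For \eqref{DPP2}, divide $\R^m$ into countably many Borel sets, on each of which one control is nearly optimal. After time $t$, use the control of the set that contains $X_t$. \qed
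\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{AJ} E.~Abi Jaber. Stochastic invariance of closed sets for jump-diffusions with non-Lipschitz coefficients. \emph{Electron. Commun. Probab.}, 22, 2017.

\bibitem{BGS} K.~Bara\'nski, Y.~Gutman, and A.~\'Spiewak. A probabilistic Takens theorem. \emph{Nonlinearity}, 33, 2020.

\bibitem{BJ} M.~Bardi and R.~Jensen. A geometric characterization of viable sets for controlled degenerate diffusions. \emph{Set-Valued Anal.}, 10, 2002.

\bibitem{BI} E.~N. Barron and H.~Ishii. The Bellman equation for minimizing the maximum cost. \emph{Nonlinear Anal.}, 13, 1989.

\bibitem{Bouchard} B.~Bouchard. Stochastic targets with mixed diffusion processes and viscosity solutions. \emph{Stochastic Process. Appl.}, 101, 2002.

\bibitem{BCQ} R.~Buckdahn, P.~Cardaliaguet, and M.~Quincampoix. A representation formula for the mean curvature motion. \emph{SIAM J. Math. Anal.}, 33, 2001.

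\bibitem{EJ} E.~Eberlein and J.~Jacod. On the range of options prices. \emph{Finance Stoch.}, 1, 1997.

\bibitem{Goreac} D.~Goreac. Viability, invariance and reachability for controlled piecewise deterministic Markov processes associated to gene networks. \emph{ESAIM Control Optim. Calc. Var.}, 18, 2012.

\bibitem{GLW} D.~Goreac, J.~Li, and P.~Wang. A relaxed control problem with $\LL^\infty$ cost and jump dynamics motivated by cyber risks insurance. arXiv:2511.07030, 2025.

\bibitem{Kardaras} C.~Kardaras. No-free-lunch equivalences for exponential L\'evy models under convex constraints on investment. \emph{Math. Finance}, 19, 2009.

\bibitem{Krylov} N.~V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \emph{Probab. Theory Related Fields}, 117, 2000.

\bibitem{Kulik} O.~Kulyk. Support theorem for L\'evy-driven stochastic differential equations. \emph{J. Theoret. Probab.}, 36, 2023.

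\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{Moreau} L.~Moreau. Stochastic target problems with controlled loss in jump diffusion models. \emph{SIAM J. Control Optim.}, 49, 2011.

\bibitem{PZ} S.~Peng and X.~Zhu. The viability property of controlled jump diffusion processes. \emph{Acta Math. Sin. (Engl. Ser.)}, 24, 2008.

\bibitem{Pham} H.~Pham. Optimal stopping of controlled jump diffusion processes: a viscosity solution approach. \emph{J. Math. Systems Estim. Control}, 8, 1998.

\bibitem{Protter} P.~Protter. \emph{Stochastic Integration and Differential Equations}. Springer, second edition, 2004.

\bibitem{Simon00} T.~Simon. Support theorem for jump processes. \emph{Stochastic Process. Appl.}, 89, 2000.

\bibitem{Simon01} T.~Simon. Sur les petites d\'eviations d'un processus de L\'evy. \emph{Potential Anal.}, 14, 2001.

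\bibitem{ST} H.~M. Soner and N.~Touzi. Dynamic programming for stochastic target problems and geometric flows. \emph{J. Eur. Math. Soc.}, 4, 2002.

\bibitem{SV} D.~W. Stroock and S.~R.~S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, volume III, 1972.

\end{thebibliography}
\end{document}
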